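\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Estimating the Mean under Long Memory:\\
A Short Proof of the Limiting Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a time series is hard to pin down under long memory. For
fractionally integrated processes of type II and order $0<d<1/2$,
\citet{HP19} derived the limiting variance of Robinson's least squares
estimator and found it to be smaller than that of the sample average.

We give a simpler proof of their variance formula under the same
assumptions. A telescoping sum yields an exact finite sample version of the
formula, and one inequality for decreasing sequences allows us to pass to the
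limit. The asymptotic evaluation of the sum of squared regressors, which
takes up half of the original proof, is no longer needed. An error bound and
the limit at $d=1/2$ follow as by-products.
\end{abstract}

\section{Introduction}

A time series with long memory can stay on one side of its mean for a long
time, so that averaging reveals the mean only slowly. Under fractional
integration [FI] of order $d$, \citet{Robinson94} proposed to difference the
data fractionally and then to estimate the mean by ordinary least squares
[OLS]. The theoretical result of \citet{HP19}, their Proposition 1, gives the
limiting variance of this estimator for $0<d<1/2$. It accounts for the gains
over the sample average seen in their simulations. We begin with a brief look
at how results of this kind have been proved.

The classical treatment of OLS with a deterministic regressor and stationary
errors is due to \citet{Grenander54}, see also
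\citet[Sect.~10.2]{Anderson71}. It expresses the variance through the sample
autocorrelations of the regressor and takes their limits.
\citet[Lemma A.3(iii)]{PU06} use this device for general weighted sums. If
the spectral density is continuous and the weights change slowly, the
variance is asymptotically the long-run variance times the sum of squared
weights. Central limit theorems for weighted sums of linear processes are
given by \citet{Abadir14}. Concerning FI, \citet{HN22} treat models with a
drift and a power law trend, and \citet{HH20} obtain a Gaussian limit for a
maximum likelihood type estimator of the mean.\footnote{The proofs in the
last three papers were not at our disposal, and the comparison in Section 3
does not cover them.}

An argument of Grenander's type settles only half of the problem, because the
growth of the sum of squared regressors remains to be found. This sum
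determines the rate and the way in which the limit depends on $d$.
\citet{HP19} accordingly solve two limit problems. They evaluate the sum of
squares from the asymptotics of power sums and the Stolz--Ces\`aro theorem,
and they handle serial correlation by Kronecker's lemma.

Our first contribution is to reduce the two problems to one. A linear
combination of the sum of squares and the sum of lag-one products of the
regressor telescopes. Hence it suffices to show that the sample
autocorrelations of the regressor tend to one, and this is immediate from its
monotonicity. The use of these autocorrelations is Grenander's idea, and
telescoping is a standard tool for sums of hypergeometric terms, see
\citet{Gosper78}. We are not aware that the two have been combined in this
way before. As a second and smaller contribution, we read off a finite sample
error bound and the limit at $d=1/2$.

The next section fixes the model. The third section states the results and
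compares the proofs, and the fourth concludes. The complete proofs are in the
Appendix.

\section{Modeling fractional integration}

Let $\pi_j(d)=(-1)^j\binom{d}{j}$, and let
$\Delta_+^d z_t=\sum_{j=0}^{t-1}\pi_j(d)z_{t-j}$ denote truncated fractional
differences. An FI process of type II is given by
$y_t=\mu+\Delta_+^{-d}x_t$, or equivalently by
\begin{equation}\label{model}
\Delta_+^d y_t=r_t\,\mu+x_t\,,\qquad r_t=\sum_{j=0}^{t-1}\pi_j(d)\,,\qquad
t=1,2,\ldots
\end{equation}
We maintain the short memory condition of \citet{HP19}.

\begin{assumption}\label{ass}
The input is $x_t=\sum_{j=0}^\infty c_j\varepsilon_{t-j}$, where the
$\varepsilon_t$ are uncorrelated with mean zero and variance $\sigma^2$, and
where $c_0=1$, $\sum_j|c_j|<\infty$ and $\sum_j c_j\neq0$.
\end{assumption}

The long-run variance is $\omega_x^2=\sigma^2(\sum_j c_j)^2$. The
autocovariances are
$\gamma_x(h)=\E(x_tx_{t+h})=\sigma^2\sum_{k-j=h}c_jc_k$, and summing over
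$h$ gives
\begin{equation}\label{acov}
\sum_{h\in\mathbb Z}|\gamma_x(h)|\le\sigma^2\Big(\sum_j|c_j|\Big)^2<\infty\,,
\qquad \sum_{h\in\mathbb Z}\gamma_x(h)=\omega_x^2\,.
\end{equation}

About the gamma function we need its definition as Euler's limit and the
reflection formula, see \citet[Sect.~1.1 and 1.2]{AAR99}. For $0<z<1$ they
read
\begin{equation}\label{gamma}
\Gamma(z)=\lim_{n\to\infty}\frac{n!\;n^{z-1}}{z(z+1)\cdots(z+n-1)}\,,\qquad
\Gamma(1-z)\,\Gamma(1+z)=\frac{\pi z}{\sin(\pi z)}\,.
\end{equation}
The second formula serves only to write the limit in its original form.

\section{Determining the limiting variance}

Given $y_1,\ldots,y_T$ and $d$, Robinson's estimator $\widehat\mu$ is the OLS
coefficient in (\ref{model}), so that
\begin{equation}\label{ols}
\widehat\mu-\mu=\frac{\sum_{t=1}^T r_tx_t}{\sum_{t=1}^T r_t^2}\,.
\end{equation}

\begin{proposition}[Hassler and Pohle, 2019]\label{main}
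Let (\ref{model}) hold with Assumption \ref{ass} and $0<d<1/2$. Then
\[
\lim_{T\to\infty}T^{1-2d}\var(\widehat\mu)
=\omega_x^2\,(1-2d)\,\Gamma^2(1-d)
=\frac{\omega_x^2\,(1-2d)(\pi d)^2}{\Gamma^2(d+1)\sin^2(\pi d)}\,.
\]
\end{proposition}

\noindent{\sc Proof} See Appendix.

\medskip

To describe the proof, we introduce the lagged products and the uncentered
sample autocorrelations of the regressor,
\[
S_h=\sum_{t=h+1}^{T}r_{t-h}\,r_t\quad(h\ge0)\,,\qquad
\rho_T(h)=\frac{S_{|h|}}{S_0}\quad(h\in\mathbb Z)\,.
\]
Here $S_h$ depends on $T$ and is zero for $h\ge T$. With
$a_T=T\,r_T\,r_{T+1}$, we show that for every sample size
\begin{equation}\label{exact}
a_T\var(\widehat\mu)
=\big(1-d-d\,\rho_T(1)\big)\sum_{h\in\mathbb Z}\gamma_x(h)\,\rho_T(h)\,.
\end{equation}
Each factor of the limit is visible in this identity. The definition of the
gamma function says that $a_T\sim T^{1-2d}/\Gamma^2(1-d)$, where $\sim$ means
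that the ratio tends to one. As $\rho_T(h)\to1$, the two factors on the right
become $1-2d$ and $\omega_x^2$.

The proof of \citet{HP19} can also be shortened by known means, namely by
putting the argument of \citet{Grenander54} or \citet{PU06} in place of its
second step. Such a proof still has to establish $\rho_T(h)\to1$. In addition
it has to evaluate $\sum_{t\le T}t^{-2d}$ and to carry the result over to
$S_0$. Identity (\ref{exact}) removes both additional tasks at the price of
one line of algebra.

Kronecker's lemma drops out as well. \citet{HP19} apply it to the weights
$b_h=S_0-S_h$. These depend on $T$, so the textbook version of the lemma does
not apply verbatim, and one has to check that $b_h/S_0\to0$ for fixed $h$.
Our only inequality, $0\le b_h\le h$, settles this point.

Next, we record two further consequences of this inequality. They play no
role in the proof of Proposition \ref{main}.

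\begin{proposition}\label{extra}
Let (\ref{model}) hold with Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] If $0<d<1/2$ and $M=\sum_{h\ge1}h\,|\gamma_x(h)|<\infty$, then for
every $T\ge1$
\[
\big|\,a_T\var(\widehat\mu)-(1-2d)\,\omega_x^2\,\big|
\le\frac{d\,\omega_x^2+2M}{a_T}\,.
\]
\item[(b)] If $d=1/2$, then $(\log T)\var(\widehat\mu)\to\pi\,\omega_x^2$ as
$T\to\infty$.
\end{enumerate}
\end{proposition}

\noindent{\sc Proof} See Appendix.

\medskip

The bound in part (a) is of order $T^{2d-1}$ and covers stationary and
invertible autoregressive moving average inputs. Part (b) could also be
deduced from the lemma of \citet{PU06}. It shows that $\widehat\mu$ remains
consistent at $d=1/2$, the order that \citet{HP19} recommend for forecasting.

\section{Concluding remarks}

The variance formula of \citet{HP19} is the limit of the exact identity
(\ref{exact}), and the passage to the limit rests on the monotonicity of the
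regressor. The input enters only through (\ref{acov}). The proof therefore
applies unchanged to every covariance-stationary input with absolutely
summable autocovariances, with $\omega_x^2$ defined as their sum. As in the
original proposition, $d$ is taken to be known. The effect of estimating it
is not addressed here.

\section*{Appendix}

{\sc Proof of Proposition \ref{main}} Pascal's rule reads
$\pi_j(d)=\pi_j(d-1)-\pi_{j-1}(d-1)$ for $j\ge1$. Summing over $j$ gives
\[
r_{t+1}=\pi_t(d-1)=\frac{(1-d)(2-d)\cdots(t-d)}{t!}\,.
\]
Hence $1=r_1>r_2>\cdots>0$. Euler's limit in (\ref{gamma}) at $z=1-d$ states
that $t^d\,r_{t+1}\to1/\Gamma(1-d)$, so that
\begin{equation}\label{aT}
a_T\ \sim\ T^{1-2d}/\,\Gamma^2(1-d)\,.
\end{equation}

Step 1) We prove (\ref{exact}). With $r_0=0$, the product formula gives
$t\,r_{t+1}=(t-d)\,r_t$ for all $t\ge0$. Using this first at $t$ and then at
$t-1$, we obtain for $t\ge1$
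\[
a_t-a_{t-1}=r_t\big[(t-d)\,r_t-(t-1)\,r_{t-1}\big]
=r_t\big[(1-d)\,r_t-d\,r_{t-1}\big]\,.
\]
Since $a_0=0$, summation yields $a_T=(1-d)S_0-d\,S_1$. By (\ref{ols}) we have
$\var(\widehat\mu)=S_0^{-2}\sum_{h\in\mathbb Z}\gamma_x(h)S_{|h|}$. The
product of these two equations is (\ref{exact}).

Step 2) We pass to the limit. Sum $r_t^2\le r_{t-h}\,r_t\le r_{t-h}^2$ over
$h<t\le T$. Each of the two outer sums is $S_0$ with at most $h$ terms left
out, and no term exceeds one. Thus
\begin{equation}\label{ineq}
S_0-h\ \le\ S_h\ \le\ S_0\,,\qquad h\ge0\,.
\end{equation}
Monotonicity also gives $S_0\ge a_T$, which diverges by (\ref{aT}). Therefore
$0\le\rho_T(h)\le1$ and $\rho_T(h)\to1$ for each $h$. By (\ref{acov}) and
dominated convergence for series, the right-hand side of (\ref{exact}) tends
to $(1-2d)\,\omega_x^2$. Now (\ref{aT}) gives the first expression for the
limit, and the reflection formula gives the second. \hfill$\Box$

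\bigskip

\noindent{\sc Proof of Proposition \ref{extra}} (a) Call the two factors on
the right of (\ref{exact}) $A$ and $B$. Then $0\le A\le1$, and (\ref{ineq})
gives $0\le A-(1-2d)\le d/S_0$ and $|B-\omega_x^2|\le2M/S_0$. Insert these
bounds into
\[
AB-(1-2d)\,\omega_x^2=A\,(B-\omega_x^2)+\big(A-(1-2d)\big)\,\omega_x^2
\]
and use $S_0\ge a_T$.

(b) The product formula, Euler's limit and (\ref{ineq}) remain valid at
$d=1/2$. As $\Gamma^2(1/2)=\pi$, we have $r_t^2\sim1/(\pi t)$, and comparison
with the harmonic series gives $S_0\sim(\log T)/\pi\to\infty$. As in Step 2,
it follows that
$S_0\var(\widehat\mu)=\sum_h\gamma_x(h)\rho_T(h)\to\omega_x^2$. \hfill$\Box$

\end{document}
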